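# Sharp Limits of Power Iteration for Multi-Rank Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomly initialized power iteration on an order-$k$ tensor in dimension $n$ that is the sum of a rank-$r$ signal and Gaussian noise. For $r=1$, Wu and Zhou (2024) proved convergence above the signal strength $n^{(k-1)/2}(\log n)^{-(k-2)/2}$, gave a stopping criterion, and asked about higher rank. We determine how far these results extend. First, for every $r$ we find the exact order of the smallest Frobenius norm at which power iteration can find a rank-$r$ signal. It decreases from the Wu–Zhou value to $n^{k/4}$, and no further. Below it, the iterates stay close to independent uniform vectors for order $n^{(k-1)/2}$ steps. Second, the same quantity is the breakdown point of the stopping criterion, up to a factor $n^{o(1)}$. In particular, a residual polynomially weaker than the spike can capture the iteration forever. Finally, in the original rank-one model, the criterion tolerates all perturbations of norm $n^{k/4-\varepsilon}$, even those chosen after seeing the noise, and the probability that the noise makes it err from most initializations is $\exp(-n^{k/2+o(1)})$.

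## 1. Introduction

Tensor PCA asks for the recovery of a low-rank tensor from a noisy observation of its entries. We consider the model

$$\mathbf T=S+W,\qquad S=\sum_{i=1}^r\lambda_i v_i^{\otimes k}.\tag{1}$$

Here $k\ge3$ is fixed, the $v_i\in\mathbb R^n$ are unit vectors, the $\lambda_i$ are real, and $W\in(\mathbb R^n)^{\otimes k}$ has i.i.d. standard Gaussian entries. We write $\mathcal S_r$ for the set of such signals $S$. The rank $r$ may depend on $n$, and the $v_i$ need not be orthogonal. We measure signal strength by the Frobenius norm $\|S\|_F$, which determines the Kullback–Leibler divergence from pure noise.

The case $S=\lambda v^{\otimes k}$ is the model of Richard and Montanari (2014). Polynomial-time recovery is possible at $\lambda$ of order $n^{k/4}$, up to logarithms (Hopkins et al., 2015), and this exponent is believed to be optimal. Power iteration from a random start needs much more. Richard and Montanari predicted the threshold $n^{(k-1)/2}$, and Huang et al. (2022) confirmed the exponent for a bounded number of steps. Wu and Zhou (2024) showed that a longer run succeeds as soon as $\lambda\gg n^{(k-1)/2}(\log n)^{-(k-2)/2}$. They also proved that success can be recognized, without knowing $\lambda$, from the correlation of consecutive iterates. They left the multi-rank model open.

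Existing results do not determine the answer. The multi-rank theorem of Huang et al. requires, for a random start, a component stronger than $n^{(k-1)/2+\varepsilon}$. Ben Arous et al. (2024) treat stochastic gradient descent with orthogonal spikes. For $k=3$, the perturbation bound of Anandkumar et al. (2014) requires noise of operator norm $O(\lambda/n)$, which $W$ itself violates at the Wu–Zhou scale. Wang and Anandkumar (2016) relax this under conditions on the noise along the trajectory. A separate line of work reaches $n^{k/4}$ for a single spike by changing the algorithm, using partial traces, smoothing or averaging (Hopkins et al., 2016; Anandkumar et al., 2017; Biroli et al., 2020; Das and Schramm, 2026; Khoury, 2027). We keep the algorithm unchanged.

### 1.1 Our contribution

**Algorithmic threshold.** We identify a quantity $\Lambda_r$ such that power iteration fails on every rank-$r$ signal of norm at most $c\Lambda_r$, and succeeds on an explicit one at any norm $\gg\Lambda_r$. For example, when $r\le n$,

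$$\Lambda_r=\frac{n}{\max\{\sqrt{\log n},\,r^{1/4}\}}\quad(k=3),\qquad \Lambda_r=\frac{n^{3/2}}{\max\{\log n,\,r^{1/2}\}}\quad(k=4).$$

For every $k$, the Wu–Zhou threshold cannot be improved at bounded rank. It can be improved polynomially at polynomial rank, and the improvement ends exactly at $n^{k/4}$.

**Stopping criterion.** Add to a spike in the Wu–Zhou regime a rank-$r$ residual orthogonal to it. Convergence and correct stopping survive every residual of norm $n^{-\varepsilon}\Lambda_r$. Both fail for some residual of norm $n^{\varepsilon}\Lambda_r$.

**Adaptive perturbations and failure probability.** For runs of about $\log\log n$ steps, we allow the perturbation to be any tensor of norm $n^{k/4-\varepsilon}$, depending arbitrarily on $W$. This also gives the exponent of the probability that a Gaussian tensor fools the stopping criterion.

**Techniques.** We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), as do Huang et al. and Wu and Zhou. An invariant for the Gram matrix of the tensorized iterates lets us run it for order $n^{(k-1)/2}$ steps below the threshold. The error bounds of Wu and Zhou cover $n^{1/(2k-2)}$ steps.

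The rank enters through partial traces. That a Gaussian input exposes partial traces underlies the smoothing and averaging methods above, and the square-root gain from a truncated trace also appears in Khoury (2027). Tensors of the form $\mathrm{Sym}(w\otimes I)$ are a known adversarial example for the cubic power method; see the simulations of Wang and Anandkumar. Our construction combines such terms at several scales, and our lower bound shows that nothing does better.

**Future directions.** Our lower bound covers polynomially many runs, each of length $cn^{(k-1)/2}$. It does not cover longer runs. It also concerns power iteration only, and we make no claim that our examples are hard for other algorithms.

### 1.2 Organization

Section 2 states the results. Section 3 proves the threshold theorems. Auxiliary lemmas and the theorems on the stopping criterion are proved in the appendices.

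### 1.3 Notation

We put $p=k-1$. Positive constants $c,C$ depend only on $k$ unless indicated otherwise, and $n$ is always sufficiently large. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $Z$ for a standard Gaussian variable.

For a tensor $D$, we write $D[x^{\otimes j}]$ for the contraction of its last $j$ indices with $x$, and abbreviate $D[x]=D[x^{\otimes p}]\in\mathbb R^n$. The norm $\|D\|_{\rm op}$ is the maximum of $\langle D,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors. We will use the elementary inequality

$$\left\|\frac{y}{\|y\|}-\frac{y'}{\|y'\|}\right\|\le\frac{2\|y-y'\|}{\max\{\|y\|,\|y'\|\}}.\tag{2}$$

## 2. Main results

### 2.1 Tensor power iteration

Let $y_0\sim\mathsf N(0,I_n)$ be independent of $\mathbf T$, and set

$$x_t=y_t/\|y_t\|,\qquad y_{t+1}=\mathbf T[x_t].$$

If $y_t=0$, let $x_t$ be a fixed unit vector. A *restart* at time $t$ replaces $y_t$ by a fresh standard Gaussian vector. The Wu–Zhou criterion outputs $x_{T_{\rm stop}}$, where

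$$T_{\rm stop}=\inf\{t\ge3:\ |\langle x_{t-2},x_{t-3}\rangle|\ge1/2\}.$$

We say that power iteration *finds* $w$ if, for every fixed $\eta>0$, with probability $1-o(1)$ we have $T_{\rm stop}\le n^\eta$ and $|\langle x_t,w\rangle|\ge1-\eta$ for all $t\ge T_{\rm stop}$.

### 2.2 Convergence analysis

Let $b=\lfloor p/2\rfloor$, $a=k-2-b$ and $r_j=\min\{r,n^j\}$. Define

$$\Gamma_r(u)=\max_{0\le j\le b}\sqrt{r_j}\,u^{k-2-2j},\qquad \Lambda_r=\frac{n^{p/2}}{\min_{u\ge\sqrt{\log n}}\Gamma_r(u)}.\tag{3}$$

Informally, $\|S\|_Fn^{-p/2}\Gamma_r(u)$ is the largest factor by which one step can amplify a correlation $u/\sqrt n$. The noise supplies values of $u$ up to order $\sqrt{\log n}$, and the signal must amplify every larger scale.

By Lemma A.3, the minimum in (3) is attained at

$$\rho_r=\max\{\sqrt{\log n},\,(r_b/r_a)^{1/4}\}\le n^{1/4}.$$

Moreover, $\Lambda_r$ is nonincreasing in $r$, and

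$$\Lambda_r=\begin{cases}n^{(k-1)/2}(\log n)^{-(k-2)/2}&\text{if } r\le\log n,\\ n^{(k-1)/2+o(1)}(r_ar_b)^{-1/4}&\text{for all }r,\\ n^{k/4}&\text{if } r\ge n^b.\end{cases}\tag{4}$$

**Theorem 2.1 (Lower bound).** *For every $A>0$ there is $c=c(k,A)>0$ with the following property. Let $r\ge1$ and $S\in\mathcal S_r$ with $\|S\|_F\le c\Lambda_r$. Then there are i.i.d. uniform unit vectors $z_t$ such that, with probability at least $1-n^{-A}$,*

$$\|x_t-z_t\|\le\frac{4\rho_r}{\sqrt n}\quad\text{and}\quad \frac{\sqrt n}2\le\|y_t\|\le2\sqrt n\qquad\text{for all }t\le cn^{(k-1)/2}.$$

*The same holds if the iteration is restarted at deterministic times.*

In particular, throughout this period the iterates have correlation $O(n^{-1/4})$ with any fixed direction, and the stopping criterion does not fire. Since $A$ is arbitrary, a union bound extends this to polynomially many runs. Every symmetric tensor lies in some $\mathcal S_r$, so the theorem covers all symmetric signals of norm at most $cn^{k/4}$.

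**Theorem 2.2 (Matching example).** *Let $r\ge1$, let $w$ be a unit vector, and let $\lambda\gg\Lambda_r$. There is an explicit $S\in\mathcal S_r$ with*

$$\|S\|_F\le k\lambda,\qquad \sup_{\|x\|=1}\big\|S[x]-\lambda\langle w,x\rangle^pw\big\|=o(\lambda),$$

*such that power iteration on $S+W$ finds $w$.*

**Remark 2.1.** The example acts on the sphere like the single spike $\lambda w^{\otimes k}$, up to a uniform error $o(\lambda)$. Yet for $r\ge n^b$ it is found at any $\lambda\gg n^{k/4}$, whereas the spike alone needs $n^{(k-1)/2-o(1)}$.

### 2.3 Stopping criterion

We now consider

$$\mathbf T=\lambda v^{\otimes k}+\Delta+W,\qquad (\log n)^{-(k-2)/2}\ll\gamma:=\lambda n^{-p/2}\le n^{o(1)}.\tag{5}$$

For $\Delta=0$ this is the setting of Wu and Zhou (2024, Theorems 2.1 and 2.2). Let $\mathcal S_r(v^\perp)$ consist of the signals in (1) whose components $v_i$ are all orthogonal to $v$.

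**Theorem 2.3 (Breakdown point).** *Assume (5), let $r\ge1$, and fix $\varepsilon>0$.*

*(a) If $\Delta\in\mathcal S_r(v^\perp)$ is deterministic and $\|\Delta\|_F\le n^{-\varepsilon}\Lambda_r$, then power iteration finds $v$.*

*(b) There is a deterministic $\Delta\in\mathcal S_r(v^\perp)$ with $\|\Delta\|_F\le n^{\varepsilon}\Lambda_r$ such that, with probability $1-o(1)$,*

$$T_{\rm stop}\le\lceil1/\varepsilon\rceil+4\qquad\text{and}\qquad\sup_{t\ge0}|\langle x_t,v\rangle|\le n^{-1/4}.$$

When $r$ is any positive power of $n$ and $\varepsilon$ is small, the residual in (b) is polynomially weaker than the spike.

Our last theorem drops the assumptions of low rank, symmetry, orthogonality and independence. Fix $\delta\in(0,1)$ and let $\ell=\lceil\log_p\log n\rceil$. For a given tensor $\mathbf T$, define the following probabilities over the initialization:

$$\begin{aligned}\pi_+&=\mathbb P_{y_0}\big(T_{\rm stop}\le\ell+4,\ |\langle x_{T_{\rm stop}},v\rangle|\ge1-\delta\big),\\ \pi_-&=\mathbb P_{y_0}\big(T_{\rm stop}\le\ell+4,\ |\langle x_{T_{\rm stop}},v\rangle|<1-\delta\big).\end{aligned}$$

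**Theorem 2.4 (Adaptive perturbations).** *Assume (5).*

*(a) Fix $\varepsilon\in(0,1/4)$. With probability at least $1-\exp(-n^{k/2-2\varepsilon})$ over $W$, simultaneously for all tensors $\Delta$ with $\|\Delta\|_F\le n^{k/4-\varepsilon}$,*

$$\pi_-\le n^{-\varepsilon}\qquad\text{and}\qquad\pi_+\ge n^{-o(1)}.$$

*If $\gamma\to\infty$, then also $\pi_+=1-o(1)$.*

*(b) For $\Delta=0$, we have $\mathbb P_W(\pi_-\ge1/2)=\exp(-n^{k/2+o(1)})$.*

By (a), restarting after every $\ell+4$ steps until the criterion fires recovers $v$ in $n^{o(1)}$ steps. By Theorem 2.3(b), the exponent $k/4$ cannot be increased. For comparison, erasing the spike takes a perturbation of norm $n^{(k-1)/2+o(1)}$.

## 3. Proof of Theorems 2.1 and 2.2

The lemmas of this section are proved in Appendix B.

### 3.1 Reduction to fresh Gaussian vectors

Let $\xi_0=y_0$ and $\xi_{t+1}=W[x_t]$. At a restart, let $\xi_t=y_t$. Denote by $\Pi_t$ the projection onto the span of $x_0^{\otimes p},\dots,x_{t-1}^{\otimes p}$.

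**Lemma 3.1 (Gaussian conditioning).** *Let $S$ be deterministic. There are i.i.d. vectors $g_t\sim\mathsf N(0,I_n)$, $0\le t\le n^p$, such that $y_t$ is measurable with respect to $\mathcal F_t=\sigma(g_0,\dots,g_t)$, and*

$$\xi_t=h_t+\sigma_tg_t,\qquad h_t=\sum_{i<t}\beta_{ti}g_i.$$

*Here $\beta_t$ and $\sigma_t\ge0$ are $\mathcal F_{t-1}$-measurable, $\|\beta_t\|^2+\sigma_t^2=1$, and $\|\beta_{t+1}\|\le\|\Pi_tx_t^{\otimes p}\|$.*

Consequently,

$$y_t=m_t+\sigma_tg_t,\qquad m_t=S[x_{t-1}]+h_t,\tag{6}$$

where $m_t$ is $\mathcal F_{t-1}$-measurable. At time $0$ and at restarts, $m_t=0$ and $\sigma_t=1$.

The next lemma bounds the signal part of $m_{t+1}$. It is the only place where the rank enters the lower bound.

**Lemma 3.2 (Signal response).** *Let $S\in\mathcal S_r$, $m\in\mathbb R^n$, $\sigma\in[0,1]$, $L\ge1$ and $u\ge\max\{\rho_r,\|m\|+L\}$. For $g\sim\mathsf N(0,I_n)$, with probability at least $1-e^{-L^2}$,*

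$$n^{-p/2}\,\|S[m+\sigma g]\|\le C\,\frac{\|S\|_F}{\Lambda_r}\,\rho_r\Big(\frac u{\rho_r}\Big)^p.$$

To bound the memory term $h_t$, put $\theta=8kn^{-1/4}$ and $N=\lfloor\theta^{-2p}/8\rfloor$. Thus $N$ has order $n^{p/2}$. Call unit vectors $x_0,\dots,x_t$ *spread* if

$$\sum_{i<l}\langle x_i,x_l\rangle^{2p}\le\theta^{2p}\qquad\text{for every }l\le t.$$

**Lemma 3.3.** *Let $x_0,\dots,x_t$ be spread, with $t<N$.*

*(i) We have $\|\Pi_tx_t^{\otimes p}\|^2\le2\theta^{2p}$.*

*(ii) Let $y=m+\sigma g$, where $\|m\|\le n^{1/4}$, $\sigma\in[0.9,1]$ and $g\sim\mathsf N(0,I_n)$. With probability at least $1-e^{-\sqrt n/10}$, we have $\sqrt n/2\le\|y\|\le2\sqrt n$, and $x_0,\dots,x_t,y/\|y\|$ are spread. This also holds for the empty sequence.*

### 3.2 Proof of the lower bound

Call a time $t<N$ *ready* if $x_0,\dots,x_{t-1}$ are spread, $\|m_t\|\le\rho_r$ and $\sigma_t\ge0.9$. This event is in $\mathcal F_{t-1}$, and time $0$ is ready.

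At a ready time, apply Lemma 3.3(ii), and apply Lemma 3.2 with $L^2=(A+k)\log n$ and $u=(1+\sqrt{A+k})\rho_r$. If $c(k,A)$ is small enough, then with conditional probability at least $1-2n^{-A-k}$,

$$x_0,\dots,x_t\text{ are spread},\qquad \tfrac12\sqrt n\le\|y_t\|\le2\sqrt n,\qquad\|S[x_t]\|\le\rho_r/2.\tag{7}$$

Since $p\ge2$, the matrix $[g_0,\dots,g_N]$ has operator norm at most $Cn^{p/4}$ with probability at least $1-e^{-n}$. By a union bound, with probability at least $1-n^{-A}$ this norm bound holds and (7) holds at every ready time.

On this event, if $t$ is ready, Lemmas 3.1 and 3.3(i) give $\|\beta_{t+1}\|\le\sqrt2\,\theta^p$. Hence $\sigma_{t+1}\ge0.9$ and

$$\|h_{t+1}\|\le Cn^{p/4}\theta^p=O(1)\le\rho_r/2.$$

Together with (7), this gives $\|m_{t+1}\|\le\rho_r$. By induction, every $t<N$ is ready. Set $z_t=g_t/\|g_t\|$. Then (2) and (6) give $\|x_t-z_t\|\le2\|m_t\|/\|y_t\|\le4\rho_r/\sqrt n$, which proves Theorem 2.1. ∎

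### 3.3 The extremal signal

If $r\le\log n$, let $B_r(\lambda,w)=\lambda w^{\otimes k}$. In this case all conditions below that involve $P_j$ are void.

If $r>\log n$, for $1\le j\le b$ set

$$d_j=\Big\lfloor\Big(\frac{r_j}{k2^k}\Big)^{1/j}\Big\rfloor.$$

Then $d_j\to\infty$, $d_j\le n/4$ and $d_j^j\ge cr_j$. Let $P_j$ be an orthogonal projection of rank $d_j$ with $P_jw=w$. Define the symmetric tensor $B=B_r(\lambda,w)$ by

$$\langle B,x^{\otimes k}\rangle=\lambda\langle w,x\rangle^k+\lambda\sum_{j=1}^bd_j^{-j/2}\langle w,x\rangle^{k-2j}\|P_jx\|^{2j}.\tag{8}$$

**Lemma 3.4.** *The tensor $B=B_r(\lambda,w)$ has the following properties.*

*(i) $B\in\mathcal S_r$ and $\|B\|_F\le k\lambda$. Its components lie in the span of $w$ and the ranges of the $P_j$.*

*(ii) $\|B[x]\|\le k|\langle w,B[x]\rangle|$ for all $x$. Also, $B[x]=\lambda\langle w,x\rangle^pw+o(\lambda)$ uniformly on the unit sphere.*

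*(iii) If $0<\|y\|\le2\sqrt n$ and $\|P_jy\|\ge\sqrt{d_j}/(6k)$ for all $j$, then with $s=\langle w,y\rangle$,*

$$\big|\langle w,B[y/\|y\|]\rangle\big|\ge c\,\frac{\lambda}{\Lambda_r}\,|s|\,\min\Big\{1,\frac{|s|}{\sqrt{\log n}}\Big\}^{k-2}.$$

### 3.4 Convergence of tensor power iteration

The following proposition, together with Lemma 3.4, gives Theorems 2.2 and 2.3(a).

**Proposition 3.1.** *Power iteration on $B+\Delta+W$ finds $w$ in each of the following cases.*

*(a) $B=B_r(\lambda,w)$, $\omega:=\lambda/\Lambda_r\to\infty$, and $\Delta=0$.*

*(b) $B=B_1(\lambda,w)$, $\omega:=\lambda/\Lambda_1\to\infty$, and $\Delta\in\mathcal S_r(w^\perp)$ with $\|\Delta\|_F\le n^{-\varepsilon}\Lambda_r$.*

*Proof.* Take $\varepsilon=1$ in case (a). It suffices to treat a fixed $\eta\le\min\{\varepsilon,1\}/(100k)$. Write $\rho=\rho_r$ and

$$s_t=\langle w,y_t\rangle,\qquad\alpha_t=\langle w,B[x_{t-1}]\rangle,\qquad e_t=\|\Delta[x_{t-1}]\|+\|h_t\|,$$

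with $\alpha_0=e_0=0$. Since $\langle w,\Delta[x]\rangle=0$, we have $s_t=\alpha_t+\langle w,\xi_t\rangle$.

Let $G$ be the matrix with columns $g_t$, $t\le n^\eta$. Let $Q_t$ project onto the span of $x_0,\dots,x_{t-1}$. By Lemma A.1, and Lemma 3.2 with $L^2=\log n$, there is an event $\mathcal E$ of probability $1-o(1)$ on which the following hold.

1. The singular values of $G$ lie in $[0.99\sqrt n,1.01\sqrt n]$. Also $\|G^\top w\|\le n^\eta$ and $\|W\|_{\rm op}\le C\sqrt n$.
2. The least singular value of $P_jG$ is at least $\sqrt{d_j}/2$ whenever $d_j\ge n^{2\eta}$.
3. For $t\le n^\eta$, we have $\|Q_tg_t\|\le n^\eta$ and $n^{-p/2}\|\Delta[y_t]\|\le Cn^{-\varepsilon}\rho(1+\|m_t\|/\rho)^p$.

Each $\xi_t$ is the image under $G$ of a unit vector, so the first two items bound $\|\xi_t\|$, $\langle w,\xi_t\rangle$ and $\|P_j\xi_t\|$. Put $M=\rho n^{2\eta}$ and $A_t=\max\{M,|\alpha_t|\}$, and define

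$$\tau_1=\inf\{t:|\alpha_t|>M\},\qquad\tau_2=\inf\{t:|\alpha_t|>\sqrt n/(10k)\}.$$

**Controlling the error terms.** We claim that on $\mathcal E$, for all $t\le\min\{\tau_2,n^\eta\}$,

$$e_t\le A_t,\qquad\text{and}\qquad|\alpha_t|\ge2|\alpha_{t-1}|\ \text{ if }t>\tau_1.\tag{9}$$

Suppose (9) holds up to some $t<\tau_2$. By Lemma 3.4(ii), both $\|m_t\|$ and $\|y_t-\xi_t\|$ are at most $(k+1)A_t\le2\sqrt n/15$. Therefore

$$0.85\sqrt n\le\|y_t\|\le1.15\sqrt n,\qquad\|Q_tx_t\|\le\frac{(k+2)A_t}{0.85\sqrt n}<\frac15.\tag{10}$$

The range of $\Pi_t$ lies in that of $Q_t^{\otimes p}$. Hence $\|\beta_{t+1}\|\le\|Q_tx_t\|^p\le CA_t^2/n$, and

$$e_{t+1}\le CA_t^2/\sqrt n+Cn^{-\varepsilon}\rho(A_t/\rho)^p.\tag{11}$$

The last term is absent in case (a). If $t<\tau_1$, then $A_t=M\le n^{1/4+2\eta}$, and (11) gives $e_{t+1}\le M$.

If $t\ge\tau_1$, then $A_t=|\alpha_t|$ and $|s_t|\ge|\alpha_t|-n^\eta\ge|\alpha_t|/2$. Since $\|P_jy_t\|\ge|s_t|$, we obtain

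$$\|P_j\xi_t\|\le\|P_jy_t\|+(k+1)|\alpha_t|\le3k\|P_jy_t\|.\tag{12}$$

This gives $\|P_jy_t\|\ge\sqrt{d_j}/(6k)$ when $d_j\ge n^{2\eta}$. For smaller $d_j$, the same bound follows from $|s_t|\ge n^\eta$. As $|s_t|\ge\sqrt{\log n}$, Lemma 3.4(iii) yields

$$|\alpha_{t+1}|\ge c\omega|\alpha_t|\ge2|\alpha_t|.$$

The first term in (11) is at most $C|\alpha_t|=o(|\alpha_{t+1}|)$. In case (b),

$$|\alpha_{t+1}|=\lambda|s_t|^p/\|y_t\|^p\ge c(\log n)^{-k}|\alpha_t|^p,$$

so the second term is also $o(|\alpha_{t+1}|)$. This proves (9).

**Reaching the level $M$.** Set

$$s_*=\max\{1,\omega^{-1/k}\sqrt{\log n}\}=o(\sqrt{\log n}),\qquad l=\Big\lceil\frac{k\log n}{\log\omega}\Big\rceil=o(\log n).$$

Call time $t$ *favorable* if

$$\langle w,g_t\rangle\langle w,m_t\rangle\ge0\qquad\text{and}\qquad\|(P_j-ww^\top)y_t\|\ge\sigma_t\sqrt{d_j}/2\ \text{ for all }j.$$

Given $\mathcal F_{t-1}$, the second condition is independent of $\langle w,g_t\rangle$. It has probability $1-o(1)$ by Anderson's inequality, because $d_j\to\infty$.

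Call a block of $l+1$ consecutive times favorable if all its times are favorable and $|\langle w,g_t\rangle|\ge2s_*$ at its first time. Given the past, a block is favorable with probability at least

$$3^{-l-1}\,\mathbb P(Z\ge2s_*)=n^{-o(1)}.$$

Thus, with probability $1-o(1)$, some block in $[0,n^\eta/2]$ is favorable.

Suppose that this happens, that $\mathcal E$ holds, and that $\tau_1>n^\eta/2$. Throughout the block we then have $\|\beta_t\|\le CM^2/n$, so $\sigma_t\ge1/2$ and $|\langle w,h_t\rangle|\le1$. At its first time, $|s_t|\ge s_*$. Within the block, the sign condition and Lemma 3.4(iii) give inductively

$$|s_{t+1}|\ge|\langle w,m_{t+1}\rangle|\ge|\alpha_{t+1}|-1\ge c\,\omega^{2/k}|s_t|-1\ge\omega^{1/k}|s_t|.$$

At the end of the block $|s_t|\ge n$, contradicting (10). Hence $\tau_1\le n^\eta/2$ with probability $1-o(1)$. By (9), we then have $\tau_2\le\tau_1+\log_2n\le n^\eta-4$.

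**Convergence and stopping.** At $t=\tau_2$, (9) gives $|s_t|\ge|\alpha_t|/2$ and

$$\|y_t\|\le(k+1)|\alpha_t|+1.01\sqrt n\le12k|\alpha_t|.$$

So $|\langle w,x_{\tau_2}\rangle|\ge1/(24k)$. Since $\|\Delta\|_F+\|W\|_{\rm op}=o(\lambda)$, Lemma 3.4(ii) gives $\mathbf T[x]=\lambda\langle w,x\rangle^pw+o(\lambda)$ uniformly on the sphere. It follows that $|\langle w,x_t\rangle|=1-o(1)$ for all $t>\tau_2$, and that $T_{\rm stop}\le\tau_2+4$.

Finally, (10) gives $|\langle x_{t-1},x_t\rangle|<1/5$ for $t<\tau_2$. Therefore $T_{\rm stop}\ge\tau_2+2$, which completes the proof. ∎

## Appendix A. Technical lemmas

The following facts are standard (Ledoux, 2001; Davidson and Szarek, 2001; Anderson, 1955; Janson, 1997).

**Lemma A.1.** *Let $g$ be a standard Gaussian vector and let $u>0$.*

*(i) If $f$ is $L$-Lipschitz, then $\mathbb P(f(g)\ge\mathbb Ef(g)+u)\le e^{-u^2/(2L^2)}$. If $\mathbb P(g\in\mathcal G)\ge1/2$, then $\mathbb P(\mathrm{dist}(g,\mathcal G)\ge u)\le e^{-u^2/2}$.*

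*(ii) The singular values of an $m\times t$ standard Gaussian matrix lie within $\sqrt t+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. By a net argument, $\|W\|_{\rm op}\le C\sqrt n$ with probability $1-o(1)$.*

*(iii) (Anderson's inequality.) For every vector $m$, $\mathbb P(\|m+g\|\le u)\le\mathbb P(\|g\|\le u)$.*

*(iv) (Hypercontractivity.) If $f$ is a polynomial of degree $l$ and $q\ge2$, then $\|f(g)\|_{L^q}\le(q-1)^{l/2}\|f(g)\|_{L^2}$. By Minkowski's inequality, this extends to polynomials with values in a Euclidean space.*

**Lemma A.2 (Pólya, 1928).** *If a real polynomial $f$ of degree $d\ge1$ has leading coefficient $a_d$, then $\{z\in\mathbb R:|f(z)|\le H\}$ has Lebesgue measure at most $4(H/|a_d|)^{1/d}$.*

**Lemma A.3.** *The minimum in (3) is attained at $\rho_r\le n^{1/4}$, the sequence $\Lambda_r$ is nonincreasing, and (4) holds.*

*Proof.* Let $u_0=(r_b/r_a)^{1/4}\in[1,n^{1/4}]$. If $k$ is even, then $a=b$ and $u_0=1$. In this case $\Gamma_r$ is nondecreasing and $\Gamma_r(u_0)=(r_ar_b)^{1/4}$.

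If $k$ is odd, then $b=a+1$. The ratio of term $j+1$ to term $j$ in $\Gamma_r(u)$ is $(r_{j+1}/r_j)^{1/2}u^{-2}$, which is nonincreasing in $j$. So at $u_0$ the terms $a$ and $b$ are the largest, and both equal $(r_ar_b)^{1/4}$. For $u\le u_0$, term $b$ is at least this value. For $u\ge u_0$, term $b$ is at most term $a$, and all terms with $j\le a$ increase in $u$.

In both cases the minimizer is $\rho_r$, and

$$(r_ar_b)^{1/4}\le\Gamma_r(\rho_r)\le(\log n)^{(k-2)/2}(r_ar_b)^{1/4}.$$

For $r\le\log n$, we have $\rho_r=\sqrt{\log n}$ and term $0$ is the largest. For $r\ge n^b$, term $b$ is the largest and equals $n^{(k-2)/4}$. Monotonicity is immediate from (3). ∎

## Appendix B. Proofs of auxiliary lemmas in Section 3

### B.1 Proof of Lemma 3.1

View $W$ as an $n\times n^p$ matrix and let $g_0=y_0$. Apply Gram–Schmidt to $x_0^{\otimes p},x_1^{\otimes p},\dots$, obtaining orthonormal vectors $\phi_1,\phi_2,\dots$. When a residual vanishes, choose by a fixed measurable rule a unit vector orthogonal to the previous ones. Set $g_t=W\phi_t$.

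Inductively, $\phi_t$ is $\mathcal F_{t-1}$-measurable, and given $\mathcal F_{t-1}$ the restriction of $W$ to $\{\phi_1,\dots,\phi_{t-1}\}^\perp$ is standard Gaussian. So $g_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. It is also conditionally independent of the restriction to $\{\phi_1,\dots,\phi_t\}^\perp$, which continues the induction. Expanding $x_{t-1}^{\otimes p}$ in $\phi_1,\dots,\phi_t$ gives $\beta_t$ and $\sigma_t$.

At a restart time $t$, set $g_t=y_t$ and omit $x_{t-1}^{\otimes p}$ from the Gram–Schmidt process. This can only decrease the later projections. ∎

### B.2 Proof of Lemma 3.2

Let $\mathrm{Tr}^jS$ be the tensor obtained by contracting $j$ pairs of indices of $S$. Fixing the other $k-2j$ indices leaves an $n^j\times n^j$ matrix of rank at most $r_j$. Its trace is at most $\sqrt{r_j}$ times its Frobenius norm in absolute value. Summing the squares over the fixed indices gives

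$$\|\mathrm{Tr}^jS\|_F\le\sqrt{r_j}\,\|S\|_F.\tag{13}$$

Let $F(g)=S[m+\sigma g]$, with Hermite decomposition $F=\sum_{l=0}^pF_l$. Then $\mathbb E\|F_l\|^2=\|\mathbb E\nabla^lF\|_F^2/l!$. By Wick's formula, $\mathbb E\nabla^lF$ is a combination, with bounded coefficients, of the tensors $(\mathrm{Tr}^jS)[m^{\otimes(p-l-2j)}]$ with $2j\le p-l$. Using (13) and hypercontractivity with $q=2L^2$, we get

$$\|F\|_{L^q}\le C\|S\|_F\sum_{l+2j\le p}\sqrt{r_j}\,L^l\|m\|^{p-l-2j}\le C\|S\|_F\max_{j\le b}\sqrt{r_j}\,u^{p-2j}.$$

Since $u\ge\rho_r$, the maximum is at most $\rho_r\Gamma_r(\rho_r)(u/\rho_r)^p$. Also $\Gamma_r(\rho_r)=n^{p/2}/\Lambda_r$. Markov's inequality gives $\mathbb P(\|F\|>e\|F\|_{L^q})\le e^{-q}$, and the lemma follows. ∎

### B.3 Proof of Lemma 3.3

The Gram matrix $K=(\langle x_i,x_l\rangle^p)_{i,l\le t}$ of the vectors $x_i^{\otimes p}$ satisfies

$$\|K-I\|_F^2\le2N\theta^{2p}\le1/4.$$

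So its eigenvalues, and those of its principal submatrices, lie in $[1/2,3/2]$. The lower bound gives $\|\Pi_tx_t^{\otimes p}\|^2\le2\sum_{i<t}\langle x_i,x_t\rangle^{2p}$, which proves (i).

For (ii), define the seminorm $|z|_*=(\sum_{i\le t}\langle x_i,z\rangle^{2p})^{1/(2p)}$. The upper bound on the eigenvalues gives $|z|_*^{2p}\le\frac32\|z\|^{2p}$, so $|\cdot|_*$ is $2$-Lipschitz. Furthermore,

$$\mathbb E|g|_*\le\big(N(2p-1)!!\big)^{1/(2p)}\le\sqrt{2p}/\theta\le n^{1/4}.$$

By Lemma A.1(i), $|y|_*\le2\|m\|+|g|_*\le4n^{1/4}$ with probability at least $1-e^{-\sqrt n/8}$. The bounds on $\|y\|$ hold with probability at least $1-e^{-cn}$. Together they give $|y|_*/\|y\|\le8n^{-1/4}\le\theta$. ∎

### B.4 Proof of Lemma 3.4

For $r\le\log n$, all claims follow directly from (4). Assume $r>\log n$, and regard the first term of (8) as the term $j=0$, with $d_0=1$.

(i) Term $j$ is a sum of $d_j^j$ products of $k$ linear forms. By polarization, each product is a real combination of $2^k$ $k$-th powers of linear forms in their span. The total number of powers is at most $1+br/k\le r$.

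The tensor of term $j$ is the symmetrization of $\lambda d_j^{-j/2}w^{\otimes(k-2j)}\otimes P_j^{\otimes j}$, which has Frobenius norm $\lambda$. Symmetrization does not increase this norm, so $\|B\|_F\le(b+1)\lambda\le k\lambda$.

(ii) The vector $kB[x]$ is the gradient of (8). With $s=\langle w,x\rangle$,

$$\nabla\big(s^{k-2j}\|P_jx\|^{2j}\big)=(k-2j)s^{p-2j}\|P_jx\|^{2j}\,w+2j\,s^{k-2j}\|P_jx\|^{2j-2}P_jx.$$

Since $|s|\le\|P_jx\|$, this vector has norm at most $k|s|^{p-2j}\|P_jx\|^{2j}$. Its $w$-component has magnitude at least $|s|^{p-2j}\|P_jx\|^{2j}$, and the nonzero $w$-components have the same sign for all $j$. Therefore

$$\frac{\Phi(x)}k\le|\langle w,B[x]\rangle|\le\|B[x]\|\le\Phi(x),\qquad\Phi(x):=\lambda\sum_{j=0}^bd_j^{-j/2}|s|^{p-2j}\|P_jx\|^{2j}.$$

On the unit sphere, the terms with $j\ge1$ contribute at most $\lambda\sum_{j\ge1}d_j^{-j/2}=o(\lambda)$.

(iii) We may assume $s\ne0$. The hypotheses and $d_j^j\ge cr_j$ give $\Phi(y)\ge c\lambda|s|\Gamma_r(|s|)$. Every exponent in $\Gamma_r$ is at most $k-2$, so (3) implies

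$$\Gamma_r(u)\ge\frac{n^{p/2}}{\Lambda_r}\min\Big\{1,\frac u{\sqrt{\log n}}\Big\}^{k-2}\qquad\text{for all }u>0.$$

Dividing by $\|y\|^p\le2^pn^{p/2}$ completes the proof. ∎

## Appendix C. Proof of Theorem 2.3

Part (a) is Proposition 3.1(b). For part (b), take

$$\Delta=B_r(\mu,w),\qquad\mu=n^\varepsilon\Lambda_r/k,$$

with $w$ and the ranges of the $P_j$ orthogonal to $v$. Lemma 3.4(i) gives the required rank and norm.

Let $t_0=\lceil1/\varepsilon\rceil$. By Lemmas 3.1 and A.1, with probability $1-o(1)$ we have $\|W\|_{\rm op}\le C\sqrt n$ and $|\langle w,y_0\rangle|\ge1/\log n$, and for all $t\le t_0$ and all $j$,

$$0.99\sqrt n\le\|\xi_t\|\le1.01\sqrt n,\qquad|\langle v,\xi_t\rangle|,\,|\langle w,\xi_t\rangle|\le\log n,\qquad\|P_j\xi_t\|\ge\sqrt{d_j}/2.$$

We work on this event. Put $\alpha_t=\langle w,\Delta[x_{t-1}]\rangle$ and $\nu_t=\lambda\langle v,x_{t-1}\rangle^p$, both zero at $t=0$. Let $\tau$ be the first time at which $|\alpha_t|>\sqrt n/(10k)$.

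### Part I: before $\tau$

Let $t<\min\{\tau,t_0\}$, and suppose $|\nu_t|\le n^{o(1)}$. Lemma 3.4(ii) gives $\sqrt n/2\le\|y_t\|\le2\sqrt n$, and so

$$|\nu_{t+1}|\le C\gamma(|\nu_t|+\log n)^p\le n^{o(1)}.$$

As $t_0$ is constant, $|\nu_t|\le n^{o(1)}$ for all $t\le\min\{\tau,t_0\}$.

Lemma 3.4(iii) gives $|\alpha_1|\ge n^{\varepsilon-o(1)}$. For $1\le t<\min\{\tau,t_0\}$, we have inductively $|\langle w,y_t\rangle|\ge|\alpha_t|/2$. Since $P_jv=0$, inequality (12) applies, and Lemma 3.4(iii) gives $|\alpha_{t+1}|\ge cn^\varepsilon|\alpha_t|$. Hence $\tau\le t_0$.

At time $\tau$ we have $|\alpha_\tau|/2\le|\langle w,y_\tau\rangle|\le\|y_\tau\|\le12k|\alpha_\tau|$. It follows that $|\langle v,x_t\rangle|\le n^{-1/2+o(1)}$ for all $t\le\tau$, and that $x_\tau$ lies in

$$U=\big\{x\in\mathbb S^{n-1}:\ |\langle w,x\rangle|\ge1/(24k),\ |\langle v,x\rangle|\le n^{-1/4}\big\}.$$

### Part II: after $\tau$

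For $x\in U$, the bound $\mu\ge n^{k/4+\varepsilon}/k$ gives

$$\lambda|\langle v,x\rangle|^p+\|W[x]\|\le n^{p/4+o(1)}=o(\mu n^{-1/4}).$$

Consequently $\mathbf T[x]=\mu\langle w,x\rangle^pw+o(\mu)$ and $|\langle v,\mathbf T[x]\rangle|=o(\mu n^{-1/4})$. The iteration therefore stays in $U$ forever, and $|\langle w,x_t\rangle|=1-o(1)$ for $t>\tau$. In particular, $T_{\rm stop}\le\tau+4$. ∎

## Appendix D. Proof of Theorem 2.4

Since $\Delta$ may depend on $W$, Gaussian conditioning does not apply to $\mathbf T$. We instead compare with the iteration on pure noise.

### Part I: a reference trajectory

For a tensor $\bar W$, let $(\bar x_t,\bar y_t)$ be the iteration on $\bar W$ alone, started from $y_0$. Let $\bar x'_t$ be a second run from an independent initialization. Let $\mathcal G$ be the set of $\bar W$ with the following properties.

1. $\|\bar W\|_{\rm op}\le C\sqrt n$.
2. Outside a set of initializations of probability $1/n$, for all $t\le\ell+3$ we have $\sqrt n/2\le\|\bar y_t\|\le2\sqrt n$, $|\langle v,\bar y_t\rangle|\le\log n$ and, if $t\ge1$, $|\langle\bar x_{t-1},\bar x_t\rangle|\le1/4$.
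3. For $t\le\ell+3$ and $j\le p$, we have $\mathbb E\langle\bar x_t,\bar x_t'\rangle^{2j}\le2(\log^2n/n)^j$, where the expectation is over the two initializations.

Apply Theorem 2.1 with $S=0$, $r=1$, $A=2k$ and one restart. It shows that the bounds in item 2 and the bounds $|\langle\bar x_t,\bar x'_t\rangle|\le\log n/\sqrt n$ hold with probability at least $1-2n^{-2k}$, jointly over $W$ and both initializations. By Markov's inequality, with probability $1-o(1)$ over $W$ their conditional failure probability is at most $n^{-k}$. Hence $\mathbb P(W\in\mathcal G)\to1$.

By Lemma A.1(i), $\mathrm{dist}(W,\mathcal G)<2n^{k/4-\varepsilon}$ with probability at least $1-\exp(-n^{k/2-2\varepsilon})$. So it suffices to prove the bounds in (a) for every tensor

$$\mathbf T=\lambda v^{\otimes k}+\bar W+D,\qquad\bar W\in\mathcal G,\quad\|D\|_F\le3n^{k/4-\varepsilon}.$$

We may symmetrize $D$ in its last $p$ indices. This leaves the iteration unchanged and does not increase the norm.

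Let $\Sigma=\mathbb E\,\bar x_t^{\otimes j}(\bar x_t^{\otimes j})^\top$. Then $\|\Sigma\|_F^2=\mathbb E\langle\bar x_t,\bar x_t'\rangle^{2j}$, and so

$$\mathbb E\|D[\bar x_t^{\otimes j}]\|_F^2\le\|D\|_F^2\,\|\Sigma\|_F\le n^{(k-j)/2-2\varepsilon+o(1)}.$$

Call an initialization *typical* if the bounds in item 2 hold and

$$\|D[\bar x_t^{\otimes j}]\|_F\le n^{(k-j)/4-\varepsilon/3}\qquad\text{for all }t\le\ell+3,\ 0\le j\le p.\tag{14}$$

By Markov's inequality, the initialization is typical with probability at least $1-n^{-\varepsilon}$.

### Part II: typical initializations do not stop wrongly

Fix a typical initialization. Write

$$\alpha_t=\lambda\langle v,x_{t-1}\rangle^p,\qquad f_t=y_t-\alpha_tv-\bar y_t,\qquad\zeta_t=\|x_t-\bar x_t\|,$$

with $\alpha_0=0$ and $f_0=0$. Then $f_{t+1}=\bar W[x_t]-\bar W[\bar x_t]+D[x_t]$. Expanding $D[x_t]$ binomially around $\bar x_t$ and using (14) gives

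$$\|f_{t+1}\|\le C_1\sqrt n\,\zeta_t+n^{1/4-\varepsilon/3}(1+n^{1/4}\zeta_t)^p,\qquad t\le\ell+2.\tag{15}$$

Let $M_t=(12C_1+2)^t\,n^{1/4}(\log n)^k$, which is $n^{1/4+o(1)}$ for $t\le\ell+3$. Let $\tau$ be the first time at which $|\alpha_t|>M_t$.

Suppose $t<\tau$, $t\le\ell+2$ and $\|f_t\|\le M_t/2$. Then (2) gives $\zeta_t\le6M_t/\sqrt n$, and (15) gives

$$\|f_{t+1}\|\le6C_1M_t+n^{1/4}\le M_{t+1}/2.$$

By induction, $\|f_t\|\le M_t/2$ for all $t\le\min\{\tau,\ell+3\}$. For $t<\min\{\tau,\ell+3\}$, it follows that $\|y_t\|\le3\sqrt n$ and $|\langle x_{t-1},x_t\rangle|<1/2$. In particular, if $\tau>\ell+2$, then $T_{\rm stop}>\ell+4$.

Now suppose $\tau\le\ell+2$, and let $\kappa=|\langle v,x_\tau\rangle|$. We have $|\langle v,y_\tau\rangle|\ge|\alpha_\tau|/3$ and $\|y_\tau-\bar y_\tau\|\le\frac32|\alpha_\tau|$. Therefore

$$\kappa\ge cn^{-1/4}(\log n)^k,\qquad\zeta_\tau\le3|\alpha_\tau|/\|y_\tau\|\le9\kappa.$$

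By (15) and (5),

$$\|f_{\tau+1}\|+\|\bar y_{\tau+1}\|\le C\sqrt n+Cn^{k/4}\kappa^p=o(\lambda\kappa^p)=o(|\alpha_{\tau+1}|).$$

Thus $|\langle v,x_{\tau+1}\rangle|=1-o(1)$. This persists at all later times, because $\|\bar W+D\|_{\rm op}=o(\lambda)$. Hence $\tau+2\le T_{\rm stop}\le\tau+4$, and the output is correct.

We conclude that $\pi_-\le n^{-\varepsilon}$, and that every typical initialization with $\tau\le\ell$ contributes to $\pi_+$.

### Part III: enough initializations stop

We use a leading-coefficient argument, modeled on the computation of the capacity of a Julia set (Brolin, 1965). Let $F$ be the $\ell$-fold composition of the unnormalized map $y\mapsto\mathbf T[y]$. Put $d=p^\ell\ge\log n$ and $m=(d-1)/(p-1)$. If $y_0$ is typical and $\tau>\ell$, then

$$\|F(y_0)\|=\prod_{t=0}^\ell\|y_t\|^{p^{\ell-t}}\le(3\sqrt n)^{d+m}.\tag{16}$$

The iteration started at $v$ keeps correlation $1-o(1)$ with $v$. The same product formula therefore gives $\|F(v)\|\ge(\lambda/2)^m$.

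Write $y_0=zv+y_\perp$ with $y_\perp\perp v$, and fix $y_\perp$. The function

$$z\mapsto\big\langle F(zv+y_\perp),\,F(v)/\|F(v)\|\big\rangle$$

is a polynomial of degree $d$ with leading coefficient $\|F(v)\|$. By Lemma A.2, the set of $z$ for which $\|F(y_0)\|$ obeys the bound (16) has Lebesgue measure at most

$$u:=12\sqrt n\,(6\sqrt n/\lambda)^{m/d}=12\,n^{1/(2d)}(6/\gamma)^{m/d}\le C\max\{\gamma^{-1/(k-2)},\gamma^{-1/p}\}.$$

Among sets of a given length, a centered interval has the largest Gaussian measure. Hence

$$\pi_+\ge\mathbb P(|Z|>u/2)-n^{-\varepsilon}.$$

By (5), $u=o(\sqrt{\log n})$, so $\pi_+\ge n^{-o(1)}$. If $\gamma\to\infty$, then $u\to0$ and $\pi_+\to1$. This proves (a).

### Part IV: the failure probability

Let $\mathcal B$ be the set of $W$ for which the tensor $\lambda v^{\otimes k}+W$ has $\pi_-\ge1/2$. Part (a) gives $\mathbb P(W\in\mathcal B)\le\exp(-n^{k/2-2\varepsilon})$.

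For the lower bound, take $\Delta$ from Theorem 2.3(b) with $r=n^b$, so that $\|\Delta\|_F\le n^{k/4+\varepsilon}$. Since $\ell\to\infty$, that theorem and Markov's inequality give $\mathbb P(W+\Delta\in\mathcal B)\to1$. The likelihood ratio of $W+\Delta$ with respect to $W$ has second moment $\exp(\|\Delta\|_F^2)$. By the Cauchy–Schwarz inequality,

$$\mathbb P(W\in\mathcal B)\ge e^{-\|\Delta\|_F^2}\,\mathbb P(W+\Delta\in\mathcal B)^2\ge\tfrac12\exp(-n^{k/2+2\varepsilon}).$$

Since $\varepsilon$ can be taken arbitrarily small, (b) follows. ∎
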